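# A doubly exponentially small step-size margin for relaxed string-averaged schemes with repeated indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxed string-averaged scheme for the consistent multiple-sets split feasibility problem has a self-adaptive step with a parameter $\rho$, and is known to converge for $0<\rho<2$. We determine how far the number 2 can be raised when the image space carries $M$ constraints and the strings may repeat indices and have any length. The threshold, taken over all dimensions, is strictly larger than 2 and equals $2+2^{-2^{M+O(\log\log M)}}$. In image dimension $m\ge2$, with $M\ge m^2$, it equals $2+M^{-\Theta(2^m)}$. Both results come from upper and lower bounds for the best constant in an inequality of Kirchheim, Kopecká and Müller on products of projections.

**Keywords:** multiple-sets split feasibility problem, string averaging, self-adaptive step size, Fourier–Motzkin elimination, Whitney extension.

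## 1. Introduction

Let $C_1,\dots,C_N$ and $Q_1,\dots,Q_M$ be closed convex sets in Euclidean spaces $E^n$ and $E^m$, and let $A$ be a real $m\times n$ matrix. The multiple-sets split feasibility problem (MSSFP) asks for a point of

$$\Gamma=\Big\{x\in\bigcap_i C_i:\ Ax\in\bigcap_j Q_j\Big\}.\tag{1.1}$$

We always assume that $\Gamma\neq\emptyset$. The problem goes back to [4], [6], and its basic algorithm is Byrne's CQ method [3]. Yang [18] replaced the sets by half-spaces, and López et al. [12] chose the step without using $\|A\|$.

The paper [1] combines such steps with string averaging [5]. Its Algorithmic scheme 2 linearizes every constraint once per iteration and then runs strings of projections onto the resulting half-spaces. Convergence is obtained for step parameters in a compact subset of $(0,4)$ if the strings in $E^m$ have length one [1, Theorem 3.2]. For general strings the interval is $(0,2)$ [1, Remark 2].

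Strings are described in [1] as ordered subsets, but the arguments apply equally when indices repeat, as they may in [7]. We allow repetitions throughout. For strings of length $L$, the usual averagedness estimate permits parameters below $2+2/L$, so 2 is all that it gives uniformly in $L$. However, a string of the relaxed scheme uses only $M$ half-spaces, whatever its length. Is 2 then the true limit?

Let $\rho^*(M,m)$ be the supremum of the parameter bounds that guarantee convergence for all problems and all strings, and put $\rho^*(M)=\inf_m\rho^*(M,m)$. We prove that, for an absolute constant $c$ and all $M\ge3$,

$$2+2M^{-c2^M}\ \le\ \rho^*(M)\ \le\ 2+2\cdot2^{-2^{M-3}}.\tag{1.2}$$

Thus the range can be enlarged independently of the lengths of the strings, but only by a doubly exponentially small amount.

The margin is governed by the best constant $K$ in

$$\|y_L-y_0\|^2\le K\sum_{l=1}^L\|y_l-y_{l-1}\|^2,\tag{1.3}$$

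where the $y_l$ are successive projections. Sakai [15] proved (1.3) for subspaces used in a quasi-periodic order. For arbitrary orders, Kirchheim, Kopecká and Müller studied lines in [9]. In [10] they proved (1.3) for subspaces, with $K$ depending only on their number and their dimensions or codimensions. Kopecká and Müller [11], following Paszkiewicz [13], showed that no constant serves all triples of subspaces. The later trajectory estimates in [8], [2] have constants that depend on the position of the sets.

To our knowledge, the growth of the best constant in [10] has not been determined. We show that it is $2^{2^{M+O(\log\log M)}}$ for $M$ hyperplanes.

The idea of proving (1.3) with a Whitney extension whose gradient is tangent to the subspaces belongs to [9], [10]. We give a construction of such a function with explicit losses. Our lower bound borrows from [11], [13] the use of very small angles on separated scales. Its new ingredient is that strings of projections can carry out Fourier–Motzkin elimination, including all the redundant inequalities that elimination produces.

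## 2. Preliminaries

The letter $c$ without an index denotes an absolute constant, which may change from line to line. For a closed convex set $H$ and $z\in H$, the metric projection satisfies

$$\|x-P_Hx\|^2+\|P_Hx-z\|^2\le\|x-z\|^2.\tag{2.1}$$

Equality holds if $H$ is a *flat*, that is, a nonempty affine subspace. For a flat $V$, we write $p_V$ for the linear part of $P_V$ and $d_V(x)$ for the distance from $x$ to $V$.

**Definition 2.1.** A *path* for a family of closed convex sets is a sequence $y_0,\dots,y_L$ in which each $y_l$ is the projection of $y_{l-1}$ onto a member of the family. Its *energy* is the sum in (1.3). We denote by $K(M,d)$ the least constant for which (1.3) holds for all paths for at most $M$ affine hyperplanes of $E^d$, and put $K(M)=\sup_dK(M,d)$.

A path stays in a translate of the span of the normals, so $K(M)=K(M,M)$. The same constants are valid for half-spaces, since a nonzero step is a projection onto a boundary hyperplane.

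**Definition 2.2.** A $C^1$ function $F$ is *tangent* to a family of flats on a set $B$ if $p_V\nabla F(x)=\nabla F(x)$ for every $V$ in the family and every $x\in V\cap B$. When $B$ is omitted, it is the whole space.

By the chain rule, a smooth function of finitely many tangent functions is tangent. For $t>0$ put

$$[F]_t=\max\{\sup|F|,\ t\sup\|\nabla F\|,\ t^2\operatorname{Lip}\nabla F\}.$$

We use the following form of Whitney's extension theorem, whose constant does not depend on the dimension.

**Lemma 2.1** ([17]). *Let $S\subset E^d$ be closed, and let $f:S\to\mathbb R$ and $G:S\to E^d$ satisfy*

$$\|G(x)-G(y)\|\le\mu\|x-y\|,\qquad|f(y)-f(x)-\langle G(x),y-x\rangle|\le\mu\|x-y\|^2\tag{2.2}$$

*for $x,y\in S$. Then some $F\in C^1(E^d)$ has $F=f$ and $\nabla F=G$ on $S$, and $\operatorname{Lip}\nabla F\le c\mu$.*

If also $|f|\le\mu t^2$ and $\|G\|\le\mu t$, we can require $[F]_t\le c\mu t^2$. Indeed, before extending, prescribe zero data at all points whose distance from $S$ is at least $t$. Then (2.2) holds with $2\mu$, and Taylor's formula bounds the extension at the remaining points.

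**Lemma 2.2** ([14, Theorem 24.7]). *The subgradients of a finite convex function on a Euclidean space are bounded on bounded sets.*

## 3. Main results

Let $C_i=\{c_i\le0\}$ and $Q_j=\{q_j\le0\}$, with $c_i$ and $q_j$ finite and convex. A string is a finite sequence of indices. Choose finitely many strings in $\{1,\dots,N\}$ with positive weights $\beta_t$, and finitely many in $\{1,\dots,M\}$ with positive weights $\eta_h$. In each family the weights sum to one and every index occurs.

**Algorithmic scheme** ([1, scheme 2 and Remark 2]).

*Step 0.* Choose $x^1\in E^n$, parameters $\rho_k$ with $\inf\rho_k>0$, and a bounded sequence $\varepsilon_k\ge0$.

*Step 1.* Choose $\xi_i^k\in\partial c_i(x^k)$ and $\theta_j^k\in\partial q_j(Ax^k)$, and form

$$C_i^k=\{x:c_i(x^k)+\langle\xi_i^k,x-x^k\rangle\le0\},\qquad Q_j^k=\{y:q_j(Ax^k)+\langle\theta_j^k,y-Ax^k\rangle\le0\}.$$

Let $T_t^{1,k}$ and $T_h^{2,k}$ be the products of the projections onto these sets along the strings.

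*Step 2.* Compute

$$g^k=A^T\sum_h\eta_h(Ax^k-T_h^{2,k}Ax^k),\qquad\tilde q_k=\frac12\sum_h\eta_h\|Ax^k-T_h^{2,k}Ax^k\|^2,$$

$$\gamma_k=\frac{\rho_k\tilde q_k}{(\|g^k\|+\varepsilon_k)^2},\qquad z^k=x^k-\gamma_kg^k,\qquad x^{k+1}=\sum_t\beta_tT_t^{1,k}z^k,\tag{3.1}$$

with $\gamma_k=0$ if $g^k=0$. Increase $k$ and return to Step 1.

This covers the step of [1] both with and without its safeguard $\varepsilon_k$. The number $\rho^*(M,m)$ is the supremum of those $\bar\rho$ for which $\sup\rho_k\le\bar\rho$ implies convergence to a point of $\Gamma$, whatever the other data.

We begin with four lemmas. The first three construct a tangent function by induction on the dimension of the flats.

**Lemma 3.1.** *Let $\mathcal F$ be a family of at most $\nu$ flats of dimension $k<d$ in $E^d$. There is a family $\mathcal F'$ of at most $d\nu^2$ flats of dimension $k-1$, empty if $k=0$, with the following properties. Each member of $\mathcal F'$ lies in a member of $\mathcal F$. With $\sigma(x)=\min\{1,\operatorname{dist}(x,\bigcup\mathcal F')\}$, we have*

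$$\|p_V-p_W\|\,\sigma(x)\le3\big(d_V(x)+d_W(x)\big)\tag{3.2}$$

*for all $V,W\in\mathcal F$ and $x\in E^d$. If $F_0$ is tangent to $\mathcal F'$ and $\operatorname{Lip}\nabla F_0\le\Lambda$, then also*

$$\|(p_V-p_W)\nabla F_0(x)\|\le3\sqrt d\,\Lambda\big(d_V(x)+d_W(x)\big).\tag{3.3}$$

*Proof.* For each pair $V,W$, fix an orthonormal eigenbasis of the symmetric matrix $p_V-p_W$. Let $u$ be a basis vector with eigenvalue $\lambda\ne0$. Exchanging $V$ and $W$ if necessary, assume $0<\lambda\le1$.

Take inner products of $p_Vu-p_Wu=\lambda u$ with $u$ and with $p_Vu+p_Wu$. This gives

$$\|p_Vu\|^2-\|p_Wu\|^2=\lambda,\qquad\|p_Vu\|^2+\|p_Wu\|^2=1,$$

so $\|p_Vu\|^2\ge1/2$. The affine function $\langle u,P_Vx-P_Wx\rangle$ has gradient $\lambda u$. Its zero set $Z$ in $V$ is therefore a flat of dimension $k-1$ orthogonal to $u$. On $V$ the function is bounded in absolute value by $d_W$. Hence

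$$\lambda d_Z(x)\le\lambda d_V(x)+\sqrt2\,d_W(P_Vx)\le3\big(d_V(x)+d_W(x)\big).$$

Let $\mathcal F'$ consist of all these flats $Z$. Then (3.2) follows. Since $\langle u,\nabla F_0(P_Zx)\rangle=0$, we have $|\langle u,\nabla F_0(x)\rangle|\le\Lambda d_Z(x)$. Expanding in the eigenbasis gives (3.3). ∎

**Lemma 3.2.** *Let $B$ be a closed ball of radius $r$, and let $\mathcal G$ be a family of at most $\nu$ flats meeting $B$. Put $D(V,W)=\max_{x\in B}\|P_Vx-P_Wx\|$. Suppose that, for a vector $\xi$, a number $\alpha>0$ and all $V,W\in\mathcal G$,*

$$D(V,W)\le7\|x-y\|\qquad(x\in V\cap B,\ y\in W\cap B),\tag{3.4}$$

$$\|\xi-p_V\xi\|\le\alpha,\qquad\|(p_V-p_W)\xi\|\le\alpha D(V,W)/r.\tag{3.5}$$

*Then, for $0<t\le r/\nu^2$, there is a function $\varphi$ with $[\varphi]_t\le c\nu\alpha t$ such that $\langle\xi,\cdot\rangle+\varphi$ is tangent to $\mathcal G$ on $B$.*

*Proof.* The function $D$ is a metric, and $\|p_V-p_W\|\le D(V,W)/r$. By (3.4), distinct flats are disjoint inside $B$.

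Take a minimum spanning tree of $(\mathcal G,D)$ and delete its edges longer than $t$. By minimality, every edge of the original tree on the route from $V$ to $W$ has length at most $D(V,W)$. Consequently, flats in different components have $D(V,W)>t$. Flats in the same component are joined by fewer than $\nu$ edges, each of length at most $\delta=\min\{t,D(V,W)\}$.

Choose a root in each component. Define affine functions by $f_U=\langle\xi,P_U\,\cdot\rangle$ if $U$ is a root, and by $f_U=f_{U'}\circ P_U$ if $U$ has parent $U'$. The gradient $\xi_U$ of $f_U$ is parallel to $U$.

By (3.5), the distance $\|\xi_U-\xi\|$ is at most $\alpha$ at a root and increases by at most $\alpha$ in each generation. Thus it is at most $\nu\alpha$ for every $U$, and at most $(\nu-1)\alpha$ for a parent. Along an edge we obtain

$$\|\xi_{U'}-\xi_U\|=\|(p_{U'}-p_U)\xi_{U'}\|\le\nu\alpha D(U,U')/r,$$

$$f_U(y)-f_{U'}(y)=\langle\xi_{U'}-\xi_U,P_Uy-y\rangle.$$

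Let $V,W$ lie in one component and let $y\in W\cap B$. Every $U$ on the route between them has $d_U(y)\le\nu\delta$. Summing along this route gives

$$\|\xi_V-\xi_W\|\le\nu^2\alpha\delta/r,\qquad|f_V(y)-f_W(y)|\le\nu^3\alpha\delta^2/r.\tag{3.6}$$

For $y\in W\cap B$, prescribe $f(y)=f_W(y)-\langle\xi,y\rangle$ and $G(y)=\xi_W-\xi$. If $V$ is the root of the component, then $|f_V(y)-\langle\xi,y\rangle|\le\alpha d_V(y)\le\nu\alpha t$. Together with (3.6), this yields

$$|f|\le2\nu\alpha t,\qquad\|G\|\le\nu\alpha.\tag{3.7}$$

We check (2.2), with $\mu=c\nu\alpha/t$, at $x\in V\cap B$ and $y\in W\cap B$. If $V,W$ lie in one component, the remainder in (2.2) equals $f_W(y)-f_V(y)$, and (3.4) and (3.6) suffice. Otherwise $\|x-y\|>t/7$, and (3.7) suffices. Lemma 2.1 and the observation after it give $\varphi$. ∎

**Lemma 3.3.** *Let $\mathcal F,\mathcal F'$ be as in Lemma 3.1 and let $\|e\|=1$. Suppose that $F_0$ is tangent to $\mathcal F'$ and $[F_0-\langle e,\cdot\rangle]_1\le\Lambda$, where $\Lambda\ge1$. Then some $F$ tangent to $\mathcal F$ satisfies*

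$$[F-\langle e,\cdot\rangle]_1\le c^d\nu^3\Lambda.$$

*Proof.* In this proof, $\lesssim$ hides a factor $c^d$. Put $Z=\bigcup\mathcal F'$ and $\Omega=E^d\setminus Z$.

*A covering.* Choose a maximal family of points $z\in\Omega$ for which the balls $B(z,\sigma(z)/100)$ are disjoint. Put $r_z=\sigma(z)/2$ and $B_z=B(z,r_z)$. Since $\sigma$ is 1-Lipschitz, the balls $B(z,r_z/20)$ cover $\Omega$, and $r_z\le\sigma\le3r_z$ on $B_z$. By comparison of volumes, the family $\{B_z\}$ is locally finite in $\Omega$, and each point belongs to at most $c^d$ of its members.

Fix $z$, write $r=r_z$, and let $\mathcal G$ consist of the members of $\mathcal F$ meeting $B_z$. For $x\in V\cap B_z$ and $y\in W\cap B_z$, inequality (3.2) gives $\|p_V-p_W\|\le3\|x-y\|/r$. Therefore

$$D(V,W)\le d_W(x)+2r\|p_V-p_W\|\le7\|x-y\|,$$

which is (3.4). We shall use Lemma 3.2 with $t=r/(a\,d\,\nu^2)$, where $a$ is a large absolute constant.

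*A tangent partition of unity.* Every unit vector satisfies (3.5) with $\alpha=1$. Applying Lemma 3.2 to the coordinate vectors gives a map $\pi_z:E^d\to E^d$ whose components are tangent to $\mathcal F$ on $B_z$, and

$$\|\pi_z(x)-x\|\le r/20,\qquad\|D\pi_z\|\lesssim\nu,\qquad\operatorname{Lip}D\pi_z\lesssim\nu^3/r.$$

Fix a smooth $\vartheta:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,1/100]$ and to 0 on $[1/4,\infty)$. The function $\psi_z=\vartheta(\|\pi_z-z\|^2/r^2)$ equals 1 on $B(z,r/20)$, is supported in the interior of $B_z$, and is tangent to $\mathcal F$. Hence the functions $\chi_z=\psi_z/\sum_w\psi_w$ form a tangent partition of unity on $\Omega$, with

$$\|\nabla\chi_z\|\lesssim\nu/r,\qquad\|\nabla^2\chi_z\|\lesssim\nu^3/r^2.\tag{3.8}$$

Second derivatives are understood almost everywhere.

*Local corrections.* We claim that $\xi=\nabla F_0(z)$ satisfies (3.5) with $\alpha=11\sqrt d\,\Lambda r$. Using (3.3) at a point of $V\cap B_z$, we get

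$$\|(p_V-p_W)\xi\|\le3\sqrt d\,\Lambda D(V,W)+\|p_V-p_W\|\Lambda r\le4\sqrt d\,\Lambda D(V,W).$$

This is the second inequality in (3.5). If $\sigma(z)=1$, the first follows from $\|\xi\|\le2\Lambda=4\Lambda r$.

Otherwise take $z'\in Z$ with $\|z-z'\|=2r$. A member of $\mathcal F'$ through $z'$ lies in some $W\in\mathcal F$, so $p_W\nabla F_0(z')=\nabla F_0(z')$. For $V\in\mathcal G$ we have $d_V(z')\le3r$, and (3.3) gives

$$\|\nabla F_0(z')-p_V\nabla F_0(z')\|\le9\sqrt d\,\Lambda r.$$

Since $\|\xi-\nabla F_0(z')\|\le2\Lambda r$, the claim follows.

Lemma 3.2 now gives a function $F_z=F_0(z)+\langle\xi,\cdot-z\rangle+\varphi$ tangent to $\mathcal F$ on $B_z$. On this ball,

$$|F_z-F_0|\lesssim\Lambda r^2,\qquad\|\nabla(F_z-F_0)\|\lesssim\nu\Lambda r,\qquad\|\nabla^2(F_z-F_0)\|\lesssim\nu^3\Lambda.\tag{3.9}$$

*Gluing.* Put $F=\sum_z\chi_zF_z$ on $\Omega$ and $F=F_0$ on $Z$. By (3.8) and (3.9), on $\Omega$ we have

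$$|F-F_0|\lesssim\Lambda\sigma^2,\qquad\|\nabla(F-F_0)\|\lesssim\nu\Lambda\sigma,\qquad\|\nabla^2(F-F_0)\|\lesssim\nu^3\Lambda.$$

Thus $F$ is $C^1$ on $E^d$, with $\nabla F=\nabla F_0$ on $Z$. Every line lies in $Z$ or meets it in finitely many points, so the Lipschitz bound for the gradient holds globally.

The function $F$ is tangent to $\mathcal F$ on $\Omega$ by construction. For $x\in V\cap Z$, choose $W\in\mathcal F$ containing a member of $\mathcal F'$ through $x$. Then (3.3) gives $p_V\nabla F_0(x)=p_W\nabla F_0(x)=\nabla F_0(x)$, so $F$ is tangent there too. ∎

For the lower bound, a *system* will mean a finite family of half-spaces in a finite-dimensional vector space, together with a starting point. Its *gain* is the supremum of

$$\frac{\|y_L-y_0\|^2}{\sum_l\|y_l-y_{l-1}\|^2}\tag{3.10}$$

over all inner products on the space and all paths from the starting point whose steps are nonzero. The next lemma says that Fourier–Motzkin elimination [16, §12.2] does not increase the gain.

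**Lemma 3.4.** *Let $f_i,g_j$ be finitely many affine functions on $X$, with every $f_i-g_j$ nonconstant. Consider the system of all half-spaces $\{t\ge f_i(x)\}$ and $\{t\le g_j(x)\}$ in $X\times\mathbb R$, started at $(x_0,t_0)$. Its gain is at least that of the system of all half-spaces $\{f_i\le g_j\}$ in $X$, started at $x_0$.*

*Proof.* Fix an inner product on $X$ and a path $x_0,\dots,x_L$ with nonzero steps for the second system. Give $X\times\mathbb R$ the squared norm $\|x\|^2+\epsilon^2t^2$ and use the coordinate $s=\epsilon t$. The half-spaces become $\{s\ge\epsilon f_i\}$ and $\{s\le\epsilon g_j\}$, and the starting point tends to $(x_0,0)$ as $\epsilon\to0$.

It suffices to prove the following for each $l$. From any points $z_\epsilon\to(x_{l-1},0)$ there are, for small $\epsilon$, paths with nonzero steps whose endpoints tend to $(x_l,0)$ and whose energies tend to $\|x_l-x_{l-1}\|^2$. Concatenation then proves the lemma.

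Suppose that step $l$ projects onto $\{f\le g\}$. Then $f>g$ near $x_{l-1}$, so $z_\epsilon$ violates one of $s\ge\epsilon f$ and $s\le\epsilon g$. Project onto a violated half-space. This step has length $o(1)$. Its endpoint $z'_\epsilon$ lies on one boundary and violates the other inequality.

Now alternate between the two half-spaces. For small $\epsilon$, their unit inward normals have inner product $-\omega$, where $0<\omega<1$ because $\nabla f\ne\nabla g$. A step of length $\ell$ from one boundary to the other leaves the point at distance $\omega\ell$ outside the first half-space. Thus the steps are nonzero and decrease geometrically, and the points converge to the flat

$$R_\epsilon=\{(x,s):f(x)=g(x),\ s=\epsilon f(x)\}.$$

All steps are orthogonal to $R_\epsilon$, so their limit is $P_{R_\epsilon}z'_\epsilon$. By equality in (2.1), their total energy is $\|z'_\epsilon-P_{R_\epsilon}z'_\epsilon\|^2$.

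The two equations defining $R_\epsilon$ remain independent at $\epsilon=0$. Hence $P_{R_\epsilon}z'_\epsilon\to(x_l,0)$. Stop the alternation when the remaining distance and energy are less than $\epsilon$. ∎

We can now prove the main results.

**Theorem 3.1.** *For all $M,d\ge1$,*

$$\lfloor M/d\rfloor^{2^{d-1}}\le K(M,d)\le c^{d^2}(dM)^{6\cdot2^d}.\tag{3.11}$$

*For $M\ge3$,*

$$2^{2^{M-3}}\le K(M)\le M^{c2^M}.\tag{3.12}$$

*Proof. Upper bounds.* Consider a path of positive energy, and rescale the space so that the energy is 4. Choose a unit vector $e$ with $\langle e,y_L-y_0\rangle=\|y_L-y_0\|$.

Apply Lemma 3.1 repeatedly to the $M$ hyperplanes. After $j$ applications there are at most $(dM)^{2^j}/d$ flats, and after $d$ applications there are none. Start from $\langle e,\cdot\rangle$, which is tangent to the empty family, and apply Lemma 3.3 $d$ times. We obtain a function $F$ tangent to the hyperplanes, with

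$$[F-\langle e,\cdot\rangle]_1\le\Lambda:=c^{d^2}(dM)^{3\cdot2^d}.$$

Since $\nabla F(y_l)$ is orthogonal to $y_l-y_{l-1}$, we have $F(y_l)-F(y_{l-1})\le\frac\Lambda2\|y_l-y_{l-1}\|^2$. Summation gives $\|y_L-y_0\|\le4\Lambda$. Hence $K(M,d)\le4\Lambda^2$. Taking $d=M$ gives the upper bound in (3.12).

*Lower bounds.* For an integer $b\ge1$ and $\tau>0$, let $\mathcal S(d,b,\tau)$ be the system

$$u_i\ge j\qquad(1\le i\le d,\quad j=0,\dots,b-1)$$

in $\mathbb R^d$, started at $(-\tau,\dots,-\tau)$. For $d\ge2$, use the coordinates $t=u_d$ and $x_i=bu_i+u_d$ for $i<d$. The inequalities become

$$t\ge j,\qquad t\le x_i-bj'\qquad(j,j'=0,\dots,b-1).$$

Eliminating $t$ gives $x_i\ge j+bj'$. This is the system $\mathcal S(d-1,b^2,(b+1)\tau)$.

Choose $\tau$ so that $d-1$ eliminations lead to $\mathcal S(1,b^{2^{d-1}},1)$. That system has a path of $b^{2^{d-1}}$ unit steps in one direction. By Lemma 3.4, the gain of $\mathcal S(d,b,\tau)$ is at least $b^{2^{d-1}}$. Taking $b=\lfloor M/d\rfloor$ proves the lower bound in (3.11), which is trivial if $M<d$.

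Finally, let $d=M-2$ and $b=2$, with the corresponding $\tau$. Consider the $M$ inequalities

$$t\ge0,\qquad t\ge1,\qquad t\le u_i\quad(1\le i\le d)\tag{3.13}$$

in $\mathbb R^{M-1}$, started at $u_i=-\tau$, $t=-\tau/2$. Eliminating $t$ gives $\mathcal S(d,2,\tau)$. The gain of (3.13) is therefore at least $2^{2^{M-3}}$. ∎

**Theorem 3.2.** *If $\sup\rho_k<2+2/K(M,m)$, the sequence defined by (3.1) converges to a point of $\Gamma$. This remains true if the strings and weights change with $k$, with no bound on the lengths, provided that every index occurs at every iteration and the weights are bounded away from zero.*

*Proof.* Fix $p\in\Gamma$ and put $K=K(M,m)$. Note that $p\in C_i^k$ and $Ap\in Q_j^k$. Let $s_k$ be the weighted mean of the energies of the paths traced from $Ax^k$, and let $s_k'$ be the corresponding mean for the paths from $z^k$.

For $y=Ax^k$ and $T=T_h^{2,k}$,

$$2\langle y-Ty,y-Ap\rangle=\|y-Ty\|^2+\|y-Ap\|^2-\|Ty-Ap\|^2.$$

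Averaging, and using (2.1) and (1.3), we get

$$2\langle g^k,x^k-p\rangle\ge2\tilde q_k+s_k\ge(2+2/K)\tilde q_k.\tag{3.14}$$

In particular, $g^k=0$ implies $\tilde q_k=0$. Since $\gamma_k\|g^k\|^2\le\rho_k\tilde q_k$, convexity of the squared norm and (2.1) give

$$\|x^{k+1}-p\|^2\le\|x^k-p\|^2-(2+2/K-\rho_k)\gamma_k\tilde q_k-s_k'.\tag{3.15}$$

Thus $\{x^k\}$ and $\{g^k\}$ are bounded, $\gamma_k\tilde q_k\to0$, and $s_k'\to0$. By (3.1), $\tilde q_k\to0$. It follows that $g^k\to0$ and, by (3.14), that $s_k\to0$. Also $\|z^k-x^k\|^2\le\rho_k\gamma_k\tilde q_k\to0$.

Apply Theorem 3.1, in $E^m$ and in $E^n$, to the initial segments of the strings. As every index occurs, we obtain

$$\operatorname{dist}(Ax^k,Q_j^k)\to0,\qquad\operatorname{dist}(x^k,C_i^k)\to0.$$

Now $c_i(x^k)\le\|\xi_i^k\|\operatorname{dist}(x^k,C_i^k)$, and similarly for $q_j$. By Lemma 2.2, every cluster point of $\{x^k\}$ lies in $\Gamma$. Taking such a point as $p$ in (3.15) proves convergence. ∎

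**Theorem 3.3.** *Suppose that one of the following holds:*

*(i) $m\ge2$, $M\ge m-1$ and $\rho>2+2\lfloor M/(m-1)\rfloor^{-2^{m-2}}$;*

*(ii) $m\ge M\ge3$ and $\rho>2+2\cdot2^{-2^{M-3}}$.*

*Then there is a problem (1.1) with $n=1$, linear hyperplanes $Q_1,\dots,Q_M\subset E^m$ and $\Gamma=\{0\}$, together with a single string in $E^m$, for which the scheme with $\rho_k\equiv\rho$ satisfies $|x^k|\to\infty$ whenever $|x^1|$ is large enough. If $\varepsilon_k\equiv0$, this holds for every $x^1\ne0$.*

*Proof.* In case (i), use the system $\mathcal S(m-1,\lfloor M/(m-1)\rfloor,\tau)$ from the proof of Theorem 3.1. In case (ii), use (3.13). In both systems the starting point $u^0$ strictly violates every inequality. Choose an inner product and a path whose ratio (3.10) exceeds $2/(\rho-2)$. In orthonormal coordinates, write the half-spaces as $\langle a_j,u\rangle\ge b_j$.

Add one coordinate, and put $w_j=(a_j,-b_j/R)$ and $y_0=(u^0,R)$. Then $\langle w_j,y_0\rangle<0$ for every $j$. Follow the same string from $y_0$, using the half-spaces $\langle w_j,y\rangle\ge0$. After translation by $(0,-R)$, this finite path converges to the original one as $R\to\infty$. Fix $R$ so large that its ratio $\kappa$ satisfies $\rho>2+2/\kappa$.

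If the string uses fewer than $M$ half-spaces, discard the unused ones and add copies of a used one, placed directly after it in the string. In case (ii), add zero coordinates to reach dimension $m$.

All boundaries contain the origin, so the energy is $\|y_0\|^2-\|y_L\|^2$. With $v=y_0-y_L$, this gives

$$2\langle v,y_0\rangle=(1+1/\kappa)\|v\|^2.$$

Take $N=1$, $c_1\equiv-1$, $Ax=xy_0$ and $q_j(y)=|\langle w_j,y\rangle|$. Then $\Gamma=\{0\}$. For $x^k>0$ the sets $Q_j^k$ are the half-spaces $\langle w_j,y\rangle\ge0$, and for $x^k<0$ they are the opposite half-spaces. In either case, the string maps $Ax^k$ to $x^ky_L$. Hence $g^k=x^k\langle v,y_0\rangle$ and $\tilde q_k=\frac12(x^k)^2\|v\|^2$, and

$$x^{k+1}=\left(1-\frac{\rho}{1+1/\kappa}\Big(\frac{|g^k|}{|g^k|+\varepsilon_k}\Big)^2\right)x^k.$$

Since $\rho/(1+1/\kappa)>2$, the factor is at most a fixed number less than $-1$ whenever $|x^k|$ is large. If $\varepsilon_k\equiv0$, this holds for all $x^k\ne0$. ∎

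**Corollary 3.1.** *Inequality (1.2) holds for $M\ge3$, so that $\rho^*(M)=2+2^{-2^{M+O(\log\log M)}}$ as $M\to\infty$. For $m\ge2$ and $M\ge m^2$, we have $\rho^*(M,m)=2+M^{-\Theta(2^m)}$, with absolute implied constants.*

*Proof.* Combine Theorems 3.1–3.3. For the second assertion, note that $\lfloor M/(m-1)\rfloor\ge\max\{4,\sqrt M\}$. ∎

**Remark 1.** Inequality (1.3) holds for $M$ arbitrary flats of $E^m$ with the constant $K(mM,m)$. Indeed, each proper flat is an intersection of at most $m$ hyperplanes. Cyclic projections onto them converge to the projection onto the flat, and by (2.1) their total energy equals that of the single step. Our examples consist of linear subspaces. Hence the best constant in the inequality of [10], for $M$ subspaces of $E^m$, is $M^{\Theta(2^m)}$ when $m\ge2$ and $M\ge m^2$.

**Remark 2.** Repeated indices are essential for the doubly exponential effect. Without them, the Cauchy–Schwarz inequality gives (1.3) with $K=M$, and the proof of Theorem 3.2 applies whenever $\sup\rho_k<2+2/M$.

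## 4. Examples

For $M=5$, system (3.13) consists of $t\ge0$, $t\ge1$ and $u_1,u_2,u_3\ge t$. The three eliminations give, in turn,

$$u_i\ge0,1;\qquad v_i:=2u_i+u_3\ge0,1,2,3\quad(i=1,2);\qquad w:=4v_1+v_2\ge0,1,\dots,15.$$

With $\tau=1/15$, the starting point has $w=-1$. Use the squared norm

$$w^2+\epsilon_1^2v_2^2+\epsilon_2^2u_3^2+\epsilon_3^2t^2,$$

choosing $\epsilon_1,\epsilon_2,\epsilon_3$ sufficiently small in that order. A string in five half-spaces then imitates sixteen equal steps along a line. Each additional half-space squares the number of steps.

Table 1 evaluates the bounds of Remark 2 and Theorem 3.3(ii).

**Table 1.** The margin above 2.

| $M$ | Guaranteed without repetitions | Upper bound with repetitions |
|---|---|---|
| 5 | $2/5$ | $2^{-3}$ |
| 6 | $1/3$ | $2^{-7}\approx7.8\cdot10^{-3}$ |
| 7 | $2/7$ | $2^{-15}\approx3.1\cdot10^{-5}$ |
| 8 | $1/4$ | $2^{-31}\approx4.7\cdot10^{-10}$ |
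| 9 | $2/9$ | $2^{-63}\approx1.1\cdot10^{-19}$ |

## 5. Conclusion

For every $M$, the restriction $\rho<2$ in the relaxed string-averaged scheme can be weakened by an amount independent of the dimensions, the data and the lengths of the strings. When indices may repeat, that amount is $2^{-2^{M+O(\log\log M)}}$.

We have not determined the exact power of $M$ in a fixed image dimension $m\ge2$; our bounds place it between $2^{m-2}$ and $6\cdot2^m$. We also give no upper estimate for the lengths of the strings in the examples.
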